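\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ccal}{\mathcal{C}}

\title{Correcting and Simplifying the Vector Segmentation Theorem\\
via Two Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nearest neighbor classifier can be made less sensitive to outliers by
cutting vectors into segments and letting the segments vote. The main theorem
of Gripon, Hacene, L\"owe and Vermet asserts that, in a model with rare large
outliers, intermediate segments classify correctly, while whole vectors and
single coordinates do no better than guessing. We show that this theorem is
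false as printed: under its hypotheses the coordinate rule always succeeds
asymptotically, and the whole-vector rule may succeed too. In its place we
determine all three error probabilities up to $o(1)$, on a parameter range that
contains the original one. This yields necessary and sufficient conditions for
the intended conclusion. The proof consists of two computations of a mean and a
variance, the central limit theorem, and Markov's inequality.
\end{abstract}

\section{Introduction}

In transfer learning, the features produced by a pretrained network are often
classified by nearest neighbor search. Gripon, Hacene, L\"owe and
Vermet~\cite{GHLV} observed that accuracy improves when the $d$ features are
split into $c$ segments, each of which casts a vote. To explain this, they
introduced two classes that differ in one coordinate out of every $l$, and that
are corrupted by outliers of height $N$ and frequency $p$. Their main result
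\cite[Theorem~3.7]{GHLV} states that, if $l\le d^{1/4}$ and the outliers are
suitably rare and large, then the error probability tends to $0$ for $c=d/l$,
and to $1/2$ for $c=1$ and $c=d$.

That statement cannot be proved as it stands. The limit for $c=d/l$ is right,
but the limit for $c=d$ is wrong for every admissible choice of parameters, and
the limit for $c=1$ is wrong for some of them. We know of no earlier
correction, and of no proof other than the argument in~\cite{GHLV}.

The comparison that settles the matter, between the mean of a decision
statistic and its standard deviation, is familiar in high-dimensional
classification. Hall, Pittelkow and Ghosh~\cite{HPG} found classification
boundaries for distance-based rules, and our threshold for $c=1$ has the form
of their fourth-moment criterion (see also \cite[Section~3.4]{CH}). Chan and
Hall~\cite{CH} studied robust nearest neighbor rules with as little as one
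training vector per class, and we use the same identity for zero--one vectors
as their equation~(2.4). The advantage of districts of intermediate size is
also known in models of regional voting~\cite{Chen}. From~\cite{GHLV} we take
the model and the observation that a segment without outliers votes correctly.
No result of these papers is assumed below.

We address three questions:
\begin{itemize}
\item What are the error probabilities under the printed hypotheses?
\item For exactly which parameters does the intended conclusion hold?
\item How little is needed to prove it?
\end{itemize}

Section~2 fixes the model. Section~3 treats the three rules, collects them in
Theorem~\ref{thm:main}, and extends the corrected statement to more classes and
larger dictionaries. Section~4 lists explicit examples and counterexamples, and
Section~5 concludes.

\section{Classification by segment votes}

Let $c$ divide $d$, and cut each word of $\R^d$ into $c$ consecutive segments
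of equal length. For each of the $c$ positions, a dictionary holds the segment
of one randomly chosen word from each class. Each segment of a test word votes
for the class of the dictionary entry nearest to it in Euclidean distance, and
the class with most votes wins. All ties are broken uniformly and
independently.

Let $l$ divide $d$, and let $N>0$ and $0<p<1$. Call the $d/l$ coordinates
$1,l+1,2l+1,\dots$ \emph{marked}, and let $m\in\{0,1\}^d$ be their indicator
vector. The classes $\Ccal_1$ and $\Ccal_2$ have base vectors $0$ and $m$. A
word is obtained from its base vector by adding $N$ to each coordinate with
probability $p$, independently over coordinates and words. The test word $w$ is
a fresh word of class $\Ccal_1$, and $e_c$ is the probability that it is
misclassified.

Different segments involve disjoint coordinates, so the concatenated dictionary
entries of a class are distributed like a single word of that class. The
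experiment is therefore described by three words,
\[
w=N\zeta,\qquad w^1=N\xi,\qquad w^2=m+N\eta,
\]
where the $3d$ coordinates of $\zeta,\xi,\eta$ are independent Bernoulli($p$)
variables. Coordinate $i$ is \emph{clean} if $\zeta_i=\xi_i=\eta_i=0$, and
\emph{dirty} otherwise. It is dirty with probability at most $3p$.

The parameters depend on $d$, limits are taken as $d\to\infty$, and $a\ll b$
means $a/b\to0$. The hypotheses of \cite[Theorem~3.7]{GHLV} are
$l\le d^{1/4}$ together with
\begin{equation}\label{H}
l\to\infty,\qquad
\max\Bigl(\frac1d,\frac1{N^2l}\Bigr)\ll p\ll\frac1l ,
\end{equation}
and its conclusion is
\begin{equation}\label{C}
e_d\to\tfrac12,\qquad e_1\to\tfrac12,\qquad e_{d/l}\to0 .
\end{equation}
Note that \eqref{H} implies $p\to0$, $dp\to\infty$ and
$N^2\gg1/(lp)\to\infty$.

We use the central limit theorem in the following form, with $\Phi$ the
standard normal distribution function. \emph{For each $d$, let $S$ be a sum of
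$d$ independent variables, all bounded in absolute value by a constant that
does not depend on $d$. If $\E S=(1+o(1))\mu$ and $\Var S=(1+o(1))\sigma^2$
with $\sigma\to\infty$, then}
\begin{equation}\label{clt}
\P(S<0)=\Phi(-\mu/\sigma)+o(1),\qquad
\P(S\le0)=\Phi(-\mu/\sigma)+o(1).
\end{equation}
This is the bounded case of Lindeberg's theorem \cite[Theorem~27.2]{Bil}. Since
$\Phi$ is continuous, the distribution functions converge uniformly, and
$\Phi(ax)\to\Phi(x)$ uniformly in $x$ as $a\to1$. Hence no condition on
$\mu/\sigma$ is needed.

\section{Regimes where segmentation is or is not needed}

\subsection{When the extreme rules succeed or fail}

Each of the rules $c=d$ and $c=1$ is right when a certain sum $S$ is positive,
and wrong when it is negative. By \eqref{clt}, we only need the mean and the
variance of $S$. We begin with single coordinates.

\begin{proposition}\label{prop:coord}
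If $l\to\infty$ and $p\to0$, then $e_d=\Phi(-\sqrt d/l)+o(1)$.
\end{proposition}

\begin{proof}
Count a vote for $\Ccal_1$ as $+1$ and a vote for $\Ccal_2$ as $-1$, and let
$S$ be the sum of these $d$ independent votes. An unmarked coordinate gives a
fair sign, by the symmetry between $\xi_i$ and $\eta_i$. A marked coordinate
gives $+1$ whenever it is clean, so its vote has mean at least $1-6p$. Hence
\begin{equation}\label{moments}
(1-6p)\frac dl\le\E S\le\frac dl,\qquad d-\frac dl\le\Var S\le d .
\end{equation}
Apply \eqref{clt} with $\mu=d/l$ and $\sigma^2=d$.
\end{proof}

\begin{rem}\label{rem:false}
The printed theorem is refuted by \eqref{moments} alone. For $p<1/6$ and
$l\le d^{1/4}$, Chebyshev's inequality gives
\[
e_d\le\frac{\Var S}{(\E S)^2}\le\frac{l^2}{(1-6p)^2\,d}
\le\frac1{(1-6p)^2\sqrt d}.
\]
The proof of \cite[Proposition~3.3]{GHLV} bounds the size of an exceptional set
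by $d^{1/3}$. However, that set contains all $d/l\ge d^{3/4}$ marked
coordinates.
\end{rem}

The same computation handles whole vectors.

\begin{proposition}\label{prop:euclid}
If $l\to\infty$, $p\to0$, $dp\to\infty$ and $N\ge1$, then
\[
e_1=\Phi\Bigl(-\frac{\sqrt d}{lN^2\sqrt{2p}}\Bigr)+o(1).
\]
\end{proposition}

\begin{proof}
Let $S=N^{-2}(\|w-w^2\|^2-\|w-w^1\|^2)$. Expanding the squares gives
\[
S=\sum_{i=1}^d\Bigl(\frac{m_i}{N^2}+X_i\Bigr),\qquad
X_i=(\eta_i-\xi_i)(1-2\zeta_i)+\frac{2m_i}{N}(\eta_i-\zeta_i).
\]
The $X_i$ are independent and centered, and $|X_i|\le3$. If $i$ is unmarked,
then $\E X_i^2=\E(\eta_i-\xi_i)^2=2p(1-p)$. If $i$ is marked, then
$\E X_i^2\le9\cdot3p$, because $X_i=0$ when $i$ is clean. Only a fraction
$1/l\to0$ of the coordinates is marked, so \eqref{clt} applies with
$\mu=d/(lN^2)$ and $\sigma^2=2dp$.
\end{proof}

\begin{rem}
In \cite[Proposition~3.5]{GHLV}, the contribution $d/l$ of the base vector is
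discarded because it is small compared with the squared distances, which are of
order $N^2dp$. But the decision depends on their difference, which fluctuates
on the smaller scale $N^2\sqrt{dp}$.
\end{rem}

\subsection{When intermediate segments win}

For segments of length $l$ a first moment suffices, and the independence of the
votes is not needed.

\begin{proposition}\label{prop:segment}
For all values of the parameters, $e_{d/l}\le6lp$.
\end{proposition}

\begin{proof}
Each segment contains one marked coordinate. If all its coordinates are clean,
its distances to the two dictionary entries are $0$ and $1$, and it votes
correctly. An error requires at least $d/(2l)$ wrong votes, hence at least
$d/(2l)$ dirty coordinates. The expected number of dirty coordinates is at most
$3dp$, so Markov's inequality gives the bound.
\end{proof}

The three propositions combine into the corrected theorem.

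\begin{theorem}\label{thm:main}
Assume \eqref{H}. Then
\[
e_d=\Phi\Bigl(-\frac{\sqrt d}{l}\Bigr)+o(1),\qquad
e_1=\Phi\Bigl(-\frac{\sqrt d}{lN^2\sqrt{2p}}\Bigr)+o(1),\qquad
e_{d/l}\le6lp\to0 .
\]
In particular, $l\le d^{1/4}$ forces $e_d\to0$, and the conclusion \eqref{C}
holds if and only if
\begin{equation}\label{R}
l\gg\sqrt d,\qquad
\max\Bigl(\frac1d,\frac d{N^4l^2}\Bigr)\ll p\ll\frac1l .
\end{equation}
\end{theorem}

\begin{proof}
Under \eqref{H}, Propositions~\ref{prop:coord}, \ref{prop:euclid}
and~\ref{prop:segment} all apply for large $d$. Moreover, $\Phi(-x)\to1/2$ if
and only if $x\to0$.
\end{proof}

Condition \eqref{R} implies \eqref{H}, because
$(N^2lp)^2=(dp)\,(N^4l^2p/d)$. So \eqref{R} by itself is sufficient
for~\eqref{C}.

\begin{rem}
The printed theorem is not rescued by reading $l$ as the number of marked
coordinates instead of their spacing. With $c=d/l$, all but at most $l$ of the
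votes would then be fair signs. Since $l\le d^{1/4}\ll\sqrt{d/l}$, \eqref{clt}
would give $e_{d/l}\to1/2$.
\end{rem}

Two variants considered in~\cite{GHLV} can be corrected together. Fix $K\ge2$
and $\nu\ge1$. Take $K$ classes with base vectors $m^1=0$ and
$m^2,\dots,m^K\in\{0,1\}^d$. In every segment of length $l$, each of
$m^2,\dots,m^K$ has a single $1$, and these $K-1$ positions are distinct. Each
dictionary now holds segments of $\nu$ distinct words from each class.

The next proof uses no limit theorem. For $K=2$ and $\nu=1$ it is a second
proof that \eqref{R} implies \eqref{C}.

\begin{theorem}\label{thm:K}
In this model, \eqref{R} implies that $e_d$ and $e_1$ tend to $1-1/K$, while
$e_{d/l}\le2(K\nu+1)lp\to0$.
\end{theorem}

\begin{proof}
As in Section~2, we may assume that the dictionaries are cut from $K\nu$
independent words $w^{k,s}=m^k+N\xi^{k,s}$. The bound on $e_{d/l}$ follows as
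in Proposition~\ref{prop:segment}, with $K\nu+1$ words in place of three.

The other two rules rank a fixed number of scores: the $K$ vote counts if
$c=d$, and the $K\nu$ numbers $N^{-2}\|w-w^{k,s}\|^2$ if $c=1$. Run a second
copy of the experiment with the same outliers and the same tie-breaking
randomness, but with all base vectors equal to $0$. By symmetry, this copy errs
with probability exactly $1-1/K$. We show that the two rankings agree with
probability tending to $1$.

In the second copy, the difference $W$ of any two scores is a sum of $d$
i.i.d.\ symmetric steps in $\{-1,0,1\}$. Its variance $\sigma^2$ equals $2d/K$
if $c=d$, and $2dp(1-p)$ if $c=1$. The number $J$ of nonzero steps is binomial
with parameters $d$ and $q=\sigma^2/d$. Conditioning on $J$, the classical
bound $2^{-j}\binom j{\lfloor j/2\rfloor}\le(j+1)^{-1/2}$ and Jensen's
inequality give, for every integer $x$,
\[
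\P(W=x)\le\Bigl(\E\frac1{J+1}\Bigr)^{1/2}
=\Bigl(\frac{1-(1-q)^{d+1}}{(d+1)q}\Bigr)^{1/2}\le\frac1\sigma .
\]

Let $D$ be the change in a score when the base vectors are restored. If $c=d$,
then $|D|\le Kd/l$. If $c=1$, then
$D=N^{-2}\|m^k\|^2+2N^{-1}\langle m^k,\xi^{k,s}-\zeta\rangle$. The inner
product is centered with variance at most $\sigma^2/l$, so
\[
\E|D|\le\frac d{lN^2}+\frac{2\sigma}{N\sqrt l}.
\]
In both cases \eqref{R} gives $\sigma\to\infty$ and $\E|D|\ll\sigma$. Choose
$u\ll\sigma$ such that $\E|D|\ll u$ for every score. Then
\[
\P(|D|\ge u)\le\frac{\E|D|}u\to0,\qquad
\P(|W|\le2u)\le\frac{4u+1}\sigma\to0 .
\]
Outside a fixed number of such events, all gaps between scores exceed $2u$ and
every score moves by less than $u$. The ranking is then unchanged.
\end{proof}

Thus $1/K$ is the limiting probability of success, not of error as printed in
\cite[Theorem~3.8]{GHLV}. In this regime, larger dictionaries of fixed size do
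not help either extreme rule.

\section{Examples}

Let $t\to\infty$ through the integers, and take $N=t$ and $p=1/(tl)$. Then
$lp=1/t$ and $N^2lp=t$, so \eqref{H} holds whenever $l\to\infty$ and $d\gg tl$.
Theorem~\ref{thm:main} gives $e_1=\Phi\bigl(-\sqrt{d/(2lt^3)}\bigr)+o(1)$.
Table~\ref{tab} lists four cases.

The first two rows satisfy every hypothesis of \cite[Theorem~3.7]{GHLV}, and
each contradicts both of its limits $1/2$. The third row shows that replacing
$l\le d^{1/4}$ by $l\gg\sqrt d$ is not enough, so the condition on $p$ has to
change as well. The last row satisfies \eqref{R}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c||c|c|c|}
\hline
$d$ & $l$ & $p$ & $l\le d^{1/4}$ & $c=1$ & $c=d/l$ & $c=d$\\
\hline
$t^5$ & $t$   & $t^{-2}$ & yes & $0$ & $0$ & $0$\\
$t^4$ & $t$   & $t^{-2}$ & yes & $\Phi(-1/\sqrt2)\approx0.24$ & $0$ & $0$\\
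$t^9$ & $t^5$ & $t^{-6}$ & no  & $0$ & $0$ & $1/2$\\
$t^5$ & $t^3$ & $t^{-4}$ & no  & $1/2$ & $0$ & $1/2$\\
\hline
\end{tabular}
\caption{Limits of the error probability $e_c$, with $N=t$.}
\label{tab}
\end{table}

\section{Conclusion}

The phenomenon described in~\cite{GHLV} does occur in their model: intermediate
segments can succeed while both extreme rules only guess. It never occurs under
the printed hypotheses, and within the range \eqref{H} it occurs exactly
under~\eqref{R}. Two moments determine the error of each extreme rule, and one
moment bounds the error of the intermediate rule. They replace the exceptional
set, the high-probability estimates of the distances and the law of large
numbers in the original argument.

The experiments of~\cite{GHLV} do not depend on the theorem and are unaffected.
We have not treated the last model of that paper, in which all words share the
positions of their outliers.

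\end{document}
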